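# Sharp Worst-Case Safety Estimates for High-Order Stochastic Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-order barrier functions turn a safety constraint of relative degree $r$ into a linear constraint on the input. For diffusions, Wang, Meng, Smith and Liu estimated the resulting safety probability by a product of $r$ ratios, each the initial value of a barrier function divided by its upper bound. For $r\ge2$, however, this product is zero if the input constraint holds for all time, and it is not a valid bound if the constraint holds only until the first exit. In this paper, we find the best bound that these data allow. For every relative degree, all nonnegative linear gains, every finite horizon and all strictly feasible data, the worst-case safety probability equals the value of a linear program for the law of one random time. With zero gains, we solve this program by a monotone iteration, and in closed form when $r=2$. We then prove an infinite-horizon bound for zero gains, intended for unbounded safe sets, which assumes an upper bound on the last barrier function and bounded noise in the others. For positive initial values, it tends to the last ratio alone as the noise vanishes, with an error of optimal order. For $r=2$ and an initial value below the upper bound, it is within a factor two of the worst case.

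## I. INTRODUCTION

A safety-critical controller has to keep the state in a prescribed set while it pursues other objectives. Control barrier functions express this requirement as an inequality that is affine in the input and can be enforced by a quadratic program [1]. When the input does not appear in the first derivative of the safety function $h$, the inequality is imposed at the end of a chain of derivatives [8], [16].

Under Brownian noise and bounded inputs, safety can generally be guaranteed only with some probability. For relative degree one, the supermartingale estimates of [7] are used for verification and control in [10], [11], [18], and estimates involving the diffusion coefficient appear in [3], [9]. The authors of [5] construct vector supermartingales from a matrix exponential. For a given system, linear programs bound the moments of exit times [6], and barrier certificates are complete on finite horizons under ellipticity and regularity assumptions [17]. These last two approaches use the full model, so they do not tell us what a high-order barrier inequality guarantees by itself.

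Less is known for high relative degree. The reciprocal barriers of [12] aim at almost sure safety and allow unbounded inputs. The almost sure guarantee for zeroing barriers in [4] was refuted in [13]. Wang, Meng, Smith and Liu [14] introduced high-order stochastic control barrier functions (SCBFs). Let $\mathcal A$ be the generator, $b_j=\mathcal A^jh$ and $c_j=\sup b_j$. Their main theorem states that, if all $b_j$ are positive at the initial state $\xi$ and the input maintains $\mathcal A^rh\ge0$, then

$$
\mathbb P[h(X_t)>0,\ 0\le t<\infty]\ \ge\ \prod_{j=0}^{r-1}\frac{b_j(\xi)}{c_j}. \tag{1}
$$

The estimate is used again in [15]. We know of no later sharpening of it.

### A. Contributions

We first show that, for $r\ge2$, estimate (1) is either trivial or invalid, depending on how long the input constraint is enforced. We then replace it by the following results.

- We determine the exact finite-horizon worst case from $b_j(\xi)$ and $c_j$, for every $r$, all nonnegative linear gains and all strictly feasible data (Theorem III.3). The main step constructs smooth systems that approach the bound.
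- For SCBFs we compute this value (Corollary III.4). It can be arbitrarily close to one on a given horizon, whereas the product never exceeds $1/4$ when $r\ge2$.
- For SCBFs with bounded noise in $b_0,\dots,b_{r-2}$, we prove an infinite-horizon bound that allows $c_0,\dots,c_{r-2}$ to be infinite (Theorem III.6). The first $r-1$ factors of (1) give way to an additive noise correction. Theorem III.8 shows that this correction has the optimal small-noise order and, for $r=2$, finds the exact threshold for a positive guarantee.

### Notation

Vectors in $\mathbb R^r$ are indexed from $0$ to $r-1$. Inequalities between them, strict or not, hold in every component. We write $\mathbf 1=(1,\dots,1)$, $\mathbf e=(0,\dots,0,1)$ and $a^+=\max\{a,0\}$. The variable $G$ is standard normal, with distribution function $\Phi$.

## II. PRELIMINARY AND PROBLEM DEFINITION

### A. System Description

We consider strong solutions, with values in a state space $\mathcal X\subseteq\mathbb R^n$, of

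$$
dX_t=(f(X_t)+g(X_t)u_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=\xi. \tag{2}
$$

Here $W$ is a standard Brownian motion, $u$ is progressively measurable with values in a compact set $\mathcal U$, and $f,g,\sigma$ are locally Lipschitz with linear growth. For a $C^2$ function $\phi$, put

$$
\mathcal A\phi=\nabla\phi\cdot(f+gu)+\tfrac12\operatorname{tr}(\sigma\sigma^{T}\nabla^2\phi).
$$

We use a standard consequence of Fatou's lemma: a continuous local submartingale that has a deterministic initial value and is bounded above is a submartingale.

### B. Safe Sets and High-Order Barriers

Let $\mathcal C=\{x\in\mathcal X:h(x)\ge0\}$ and $\tau=\inf\{t:h(X_t)\le0\}$. Safety on $[0,T]$ is the event $\{\tau>T\}$.

**Definition II.1.** Fix $r\ge1$ and gains $k_0,\dots,k_{r-1}\ge0$, and set

$$
b_0=h,\qquad b_{j+1}=\mathcal Ab_j+k_jb_j .
$$

We call $h$ a *barrier of order $r$* if $b_0,\dots,b_{r-1}$ are $C^2$ functions of $x$ alone and

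$$
\upsilon(x)=\{u\in\mathcal U:b_r(x,u)\ge0\}
$$

is nonempty for every $x\in\mathcal C$. A *closed loop* consists of a system (2), such a barrier with $h(\xi)>0$, and an input with $u_t\in\upsilon(X_t)$ for $t<\tau$.

Zero gains give the SCBFs of [14], and positive gains give high-order zeroing barriers. Write $b=(b_0,\dots,b_{r-1})$ and $Y_t=b(X_t)$. By Itô's formula,

$$
dY_t=(JY_t+b_r(X_t,u_t)\mathbf e)\,dt+dM_t, \tag{3}
$$

where $M$ is a continuous local martingale and $J$ is the bidiagonal matrix with $J_{jj}=-k_j$ and $J_{j,j+1}=1$.

The matrix $e^{Jt}$ is upper triangular. For $i\le j$, its $(i,j)$ entry is the convolution of $e^{-k_it},\dots,e^{-k_jt}$, which is positive for $t>0$. This entry is bounded if $k_i,\dots,k_j$ are all positive, and nondecreasing otherwise.

### C. Problem Definition

**Problem II.2.** Fix $r$, the gains, $T\in(0,\infty)$, and $y,c\in\mathbb R^r$ with $y_0>0$ and $c>0$. Find

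$$
V_T=\inf\mathbb P[\tau>T],
$$

where the infimum is over all closed loops, in any dimension, with

$$
b(\xi)=y,\qquad b\le c\ \text{ on }\mathcal C. \tag{4}
$$

Thus $V_T$ is the largest guarantee that follows from the input constraint and (4).

## III. WORST-CASE SAFETY VIA HIGH-ORDER BARRIER FUNCTIONS

### A. The Product Estimate

In [14] the input constraint is required at all times. In that case the right side of (1) is zero.

**Proposition III.1.** Let $r\ge2$ and let the gains be zero. If $b_{r-1}(\xi)>0$ and $b_r(X_t,u_t)\ge0$ for all $t\ge0$, then $b_{r-2}$ or $b_{r-1}$ is unbounded above on $\mathcal X$.

*Proof.* Suppose both are bounded above. By (3), the process $b_{r-2}(X_s)+(t-s)b_{r-1}(X_s)$, $0\le s\le t$, is then a submartingale. Hence $b_{r-2}(\xi)+t\,b_{r-1}(\xi)\le\sup b_{r-2}$ for every $t$, which is impossible. ∎

### B. A Motivating Example

One might try to keep (1) by imposing the constraint only on $\mathcal C$. Consider

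$$
dx_1=\tfrac14\sin x_2\,dt+\sqrt2\,dW,\qquad dx_2=u\,dt,\qquad |u|\le1 .
$$

Let $h=H(x_1)$, where $H$ is smooth, equals $(1-x_1^2)(2-x_1^2)$ on $[-1,1]$, is negative elsewhere, and is constant for large $|x_1|$. Then $b_0$ and $b_1=H''+\frac14H'\sin x_2$ are bounded. On $\mathcal C$, every input satisfies

$$
\begin{aligned}
\mathcal A^2h&=H''''+\tfrac12H'''\sin x_2+\tfrac1{16}H''\sin^2x_2+\tfrac14uH'\cos x_2\\
&\ge24-12-\tfrac38-\tfrac34>0 .
\end{aligned}
$$

At $\xi=(0.9,0)$ both $b_0$ and $b_1$ are positive, so the product is positive. But $x_1$ is a Brownian motion with bounded drift, and it leaves $[-1,1]$ almost surely.

The argument for (1) conditions on $b_{j+1}$ staying positive forever. Conditioning on this future event need not preserve the submartingale property of $b_j$. We therefore treat the whole vector $b$ at once.

### C. The Exact Worst Case on a Finite Horizon

Under (4), we have $Y_\tau\le\hat c:=(0,c_1,\dots,c_{r-1})$ whenever $\tau<\infty$. For $t\ge0$ and $s\in[0,\infty]$, define

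$$
\Gamma(t,s)=\begin{cases}e^{J(t-s)}\hat c,&s\le t,\\ c,&s>t.\end{cases}
$$

**Definition III.2.** A random time $S\in[0,\infty]$ is *feasible for $y$* if

$$
e^{Jt}y\le\mathbb E\,\Gamma(t,S)\qquad\text{for all }t\ge0. \tag{5}
$$

The vector $y$ is *strictly feasible* if some random time is feasible for $y+\delta\mathbf 1$ with some $\delta>0$. We put

$$
v_T=\inf\{\mathbb P[S>T]:S\text{ is feasible for }y\}. \tag{6}
$$

Problem (6) is a linear program for the law of $S$. The vectors that admit a feasible time form a convex, downward closed set, whose interior consists of the strictly feasible vectors.

**Theorem III.3.** In the setting of Problem II.2, the following hold.

(i) The exit time of every closed loop satisfying (4) is feasible for $y$. In particular, $\mathbb P[\tau>T]\ge v_T$.

(ii) If $y$ is strictly feasible, then $V_T=v_T$. This value is approached by systems with smooth, globally Lipschitz coefficients and a scalar input, for which $\nabla b_{r-1}\cdot g\equiv1$ and $b\le c$ on all of $\mathcal X$.

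Part (i) uses a matrix-exponential process as in [5]. Part (ii) generates martingales from Gaussian conditional expectations, as in Bass's solution of the Skorokhod problem [2].

*Proof.* (i) Fix $t$ and let $Z_s=e^{J(t-s\wedge\tau)}Y_{s\wedge\tau}$ for $s\le t$. By (3) and (4), each component of $Z$ is a local submartingale bounded above. Since $Z_t\le\Gamma(t,\tau)$, we obtain $e^{Jt}y\le\mathbb EZ_t\le\mathbb E\,\Gamma(t,\tau)$.

(ii) Fix $\varepsilon>0$. We construct a closed loop with $\mathbb P[\tau>T]<v_T+\varepsilon$.

*Step 1: reduction to finitely many exit times.* Mix a nearly optimal law in (6) with a small weight of a law feasible for $y+\delta\mathbf 1$. This gives $\eta>0$ and a time $S$, feasible for $y+3\eta\mathbf 1$, with

$$
\mathbb P[S>T]<v_T+\varepsilon. \tag{7}
$$

Independently replace $S$ by $\infty$ with probability $\theta>0$. Choose $\theta$ so small that (7) persists and $(1-\theta)(y+3\eta\mathbf 1)\ge y+2\eta\mathbf 1$. Then

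$$
\mathbb E\,\Gamma(t,S)\ge e^{Jt}(y+\eta\mathbf 1)+\eta e^{Jt}\mathbf 1+\theta c .
$$

Let $\omega(t)=\sup_{0\le s\le t}e^{Js}\mathbf 1$, taken componentwise. Each entry of $e^{Jt}$ is bounded or nondecreasing, so there is $\kappa>0$ with $\eta e^{Jt}\mathbf 1+\theta c\ge\kappa\omega(t)$ for all $t$.

The function $s\mapsto\Gamma(t,s)$ has derivative $-e^{J(t-s)}J\hat c$ on $[0,t]$, jumps upward at $t$, and is constant afterwards. Hence there is a constant $C$ such that, for all $t$ and all $s\le s'<\infty$,

$$
0\le\Gamma(t,s)\le C\omega(t),\qquad \Gamma(t,s')\ge\Gamma(t,s)-C(s'-s)\omega(t).
$$

Take an integer $N\ge T$. If $S\le N$, round it up to a positive multiple of $T/N$. Otherwise replace it by $\infty$. This preserves (7) and lowers $\mathbb E\,\Gamma(t,S)$ by at most

$$
C\big(T/N+\mathbb P[N<S<\infty]\big)\,\omega(t),
$$

which is at most $\kappa\omega(t)$ for large $N$.

We may therefore assume that $S$ satisfies (7), is feasible for $y+\eta\mathbf 1$, and equals $\infty$ with positive probability. Its finite values, if any, are $0<t_1<\dots<t_m$, with probabilities $\pi_i>0$.

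*Step 2: states for exiting and surviving paths.* Put $t_0=0$, $t_{m+1}=\infty$ and $q_i=\mathbb P[S>t_i]$. For $1\le i\le m$, let $\alpha_i=\pi_i/q_{i-1}\in(0,1)$ and

$$
\zeta^i=e^{-Jt_i}\hat c-\eta\mathbf 1,\qquad \beta^i=\frac1{q_i}\Big(y-\sum_{l=1}^{i}\pi_l\zeta^l\Big).
$$

With $\beta^0=y$, we have

$$
\beta^{i-1}=\alpha_i\zeta^i+(1-\alpha_i)\beta^i. \tag{8}
$$

Feasibility for $y+\eta\mathbf 1$ says exactly that $e^{Jt}(\beta^i+\eta\mathbf 1)\le c$ on $[t_i,t_{i+1})$ for $0\le i\le m$. By continuity, we can choose $\rho>0$ so that the intervals $[t_i-\rho,t_i+\rho]$, $1\le i\le m$, are disjoint subsets of $(0,\infty)$ and

$$
e^{Jt}(\beta^i+\tfrac\eta2\mathbf 1)\le c\qquad\text{for }(t_i-\rho)^+\le t<t_{i+1}, \tag{9}
$$

$$
e^{Jt}(\zeta^i+\tfrac\eta2\mathbf 1)<\hat c\qquad\text{for }|t-t_i|\le\rho. \tag{10}
$$

*Step 3: the system.* We perform the split (8) by diffusion just before $t_i$. The rare paths on which the split is incomplete will be pushed far below zero.

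Let $R=\|y\|_\infty+\eta+\sum_i\|\zeta^i-\beta^i\|_\infty$. Choose smooth functions $\chi_i,\psi_i:\mathbb R\to[0,1]$ as follows. The function $\chi_i$ is $0$ to the left of a short interval and $1$ to its right, and is positioned so that $\mathbb E\chi_i(G)=\alpha_i$. The function $\psi_i$ has compact support and equals $1$ on that interval. Taking the intervals and supports short enough, we ensure that $2R\sum_i\mathbb E\psi_i(G)\le\eta/2$. Set

$$
D_i=(\chi_i-\alpha_i)(\zeta^i-\beta^i)-2R\big(\psi_i-\mathbb E\psi_i(G)\big)\mathbf 1,
$$

so that $\mathbb ED_i(G)=0$.

Choose smooth $\lambda_i$ supported in $(t_i-\rho,t_i)$ with $\int\lambda_i^2=1$, and put

$$
\bar D_i(t,w_i)=\mathbb E\,D_i\Big(w_i+G\big(\textstyle\int_t^\infty\lambda_i^2\big)^{1/2}\Big).
$$

This function is smooth with bounded derivatives, and it solves $\partial_t\bar D_i+\frac12\lambda_i^2\partial_{w_i}^2\bar D_i=0$.

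Finally, let $\varphi$ be smooth, zero on $(-\infty,0]$, positive on $(0,\infty)$ and eventually constant. For a constant $\Lambda>0$ chosen below, define the braking term

$$
B(t,w)=\Lambda\sum_i\chi_i(w_i)\varphi(t-t_i).
$$

The system has state $(s,w,z)\in\mathbb R\times\mathbb R^m\times\mathbb R^r$, starts at $(0,0,y)$, and obeys

$$
\begin{aligned}
ds&=dt,\qquad dw_i=\lambda_i(s)\,dW,\\
dz&=\big(Jz+(u-B(s,w))\mathbf e\big)dt+e^{Js}\sum_i\lambda_i(s)\,\partial_{w_i}\bar D_i(s,w_i)\,dW .
\end{aligned}
$$

Its coefficients are smooth and globally Lipschitz. Take $\mathcal U=[-1,0]$ and $h=z_0$. Then $b=z$ and $b_r=u-B$.

The pair $(t,w(t))$ stays in the set $\mathcal P$ of pairs with $t\ge0$ and with $w_i=0$ whenever $t<t_i-\rho$. On $\mathcal P$, define

$$
\mu(t,w)=y+\sum_i\bar D_i(t,w_i),\qquad z^*(t,w)=e^{Jt}\mu(t,w)-\int_0^te^{J(t-s)}\mathbf e\,B(s,w)\,ds .
$$

The $i$th summand of $\mu$ is zero for $t<t_i-\rho$ and equals $D_i(w_i)$ for $t\ge t_i$. Since $w_i$ is frozen after $t_i$, Itô's formula gives $z(t)=z^*(t,w(t))$ when $u=0$. Other inputs can only lower $z$. We may thus take

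$$
\mathcal X=\{(s,w,z):(s,w)\in\mathcal P,\ z\le z^*(s,w)\}.
$$

*Step 4: verification.* Call $(t,w)\in\mathcal P$ *marked* if $\chi_i(w_i)>0$ for some $i$ with $t_i\le t$. We claim that $z^*\le c$ at unmarked pairs and $z^*<\hat c$ at marked pairs.

At an unmarked pair the braking integral vanishes. Let $i\ge0$ be the largest index with $t_i-\rho\le t$. If $i=0$, then $\mu=\beta^0$ and (9) applies. Otherwise, telescoping with (8) gives

$$
\mu(t,w)\le(1-a)\beta^i+a\zeta^i+\tfrac\eta2\mathbf 1,
$$

where $a\in[0,1]$ is the Gaussian average of $\chi_i$ occurring in $\bar D_i$. Moreover, $a=0$ if $t\ge t_i$. Hence (9) and (10) give $z^*\le c$.

At a marked pair, let $i$ be the least index with $\chi_i(w_i)>0$. Note that $\mu\le R\mathbf 1$ everywhere, even if the negative terms $-2R\psi_l\mathbf 1$ are dropped. There are three cases.

- If $\chi_i(w_i)<1$, then $\psi_i(w_i)=1$. Hence $\mu\le-R\mathbf 1$ and $z^*<0$.
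- If $\chi_i(w_i)=1$ and $t\le t_i+\rho$, then $\mu\le\zeta^i+\frac\eta2\mathbf 1$, and (10) applies.
- If $\chi_i(w_i)=1$ and $t>t_i+\rho$, then
$$
z^*\le e^{J(t-t_i-\rho)}\Big(Re^{J(t_i+\rho)}\mathbf 1-\Lambda\int_0^\rho e^{J(\rho-s)}\mathbf e\,\varphi(s)\,ds\Big).
$$
Every component of the integral is positive, so one sufficiently large $\Lambda$ gives $z^*<0$ for all $i$.

This proves the claim. It follows that $b\le c$ on $\mathcal X$ and that every point of $\mathcal C$ is unmarked. Thus $B=0$ on $\mathcal C$, and $u=0$ defines a closed loop.

The variables $w_i(t_i)$ are independent and standard normal, and $\mathbb P[\chi_i(G)=0]\le1-\alpha_i$. Therefore

$$
\mathbb P[\tau>T]\le\prod_{i\ge1:\ t_i\le T}(1-\alpha_i)=\mathbb P[S>T]<v_T+\varepsilon .\qquad∎
$$

We now solve (6) for SCBFs. Put $p_j=y_j/c_j$, let $(Iq)(t)=\int_0^tq(s)\,ds$, and define

$$
\mathcal Tq=p_0+\sum_{j=1}^{r-1}\frac{c_j}{c_0}\,I^j(q-1+p_j).
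$$

This Volterra operator preserves order. Its iterates, started from any locally bounded measurable function, converge to the unique continuous solution $Q$ of $Q=\mathcal TQ$. Differentiating this equation $r-1$ times gives a linear differential equation with constant coefficients.

**Corollary III.4.** Let $r\ge2$, let the gains be zero, and let $y_0>0$.

(i) Every closed loop satisfying (4) has $\mathbb P[\tau>T]\ge Q(T)$.

(ii) If $p_0<1$ and $p_0+p_j<1$ for all $j\ge1$, then $y$ is strictly feasible and $V_T=Q(T)^+$. For $r=2$ these conditions are equivalent to strict feasibility, and

$$
V_T=\Big(1-p_1-(1-p_0-p_1)\,e^{c_1T/c_0}\Big)^+. \tag{11}
$$

(iii) For any strictly feasible $y$, define

$$
q^{(0)}=0,\qquad q^{(n+1)}(t)=\sup_{s\ge t}\big(\mathcal Tq^{(n)}(s)\big)^+ .
$$

Then $q^{(n)}(T)$ increases to $V_T$. Moreover, $V_T=0$ for all sufficiently large $T$.

*Proof.* Let $q(t)=\mathbb P[S>t]$. Integration by parts gives

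$$
\mathbb E\,\Gamma(t,S)=q(t)c+(1-q(t))\hat c+\int_0^te^{J(t-s)}J\hat c\,(1-q(s))\,ds .
$$

With zero gains, (5) is therefore equivalent to $q\ge\mathcal Tq$ together with

$$
y_i+\sum_{j>i}c_jI^{j-i}(q-1+p_j)\le c_i,\qquad1\le i\le r-1. \tag{12}
$$

Lowering $q$ preserves (12).

(i) A feasible $q$ satisfies $q\ge\mathcal T^nq\to Q$. Now apply Theorem III.3(i).

(ii) Differentiating $Q=\mathcal TQ$ and substituting $Q=p_0+IQ'$ gives

$$
Q'=\sum_{j=1}^{r-1}\frac{c_j}{c_0}\Big((p_0+p_j-1)\frac{t^{j-1}}{(j-1)!}+I^jQ'\Big). \tag{13}
$$

Successive approximation shows that $Q'\le0$. Hence $q=Q^+$ is the survival function of a random time $S$. Since $q-1+p_j\le0$ and $y_i\le c_i$, it satisfies (12). It also satisfies $q=\mathcal Tq$ up to the first zero $t_*$ of $Q$. If $t_*<\infty$, then $S\le t_*$, and (5) at $t>t_*$ follows from (5) at $t_*$ on multiplying by $e^{J(t-t_*)}$.

Thus $S$ is feasible, and $v_T=Q(T)^+$. The same argument applies to $y+\delta\mathbf 1$ for small $\delta$, so Theorem III.3(ii) gives $V_T=Q(T)^+$.

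For $r=2$, solving $Q=\mathcal TQ$ gives the expression inside the parentheses in (11). Feasibility implies $Q\le1$, and hence $p_0\le1$ and $p_0+p_1\le1$. Applying this to $y+\delta\mathbf 1$ proves the converse.

(iii) By induction, the functions $q^{(n)}$ are continuous, nonincreasing in $t$, nondecreasing in $n$, and bounded above by every feasible survival function. Their limit $q^*$ is nonincreasing and lower semicontinuous, hence right-continuous. Monotone convergence gives $q^*\ge\mathcal Tq^*$, and $q^*$ inherits (12) from any feasible $q$. So $q^*$ is the least feasible survival function, and $q^*(T)=v_T=V_T$.

Finally, let $q$ be feasible for $y+\delta\mathbf 1$. Then $\mathcal Tq(t)\le q(t)-\delta t/c_0$. Setting $q$ to zero on $[c_0/\delta,\infty)$ therefore gives a survival function feasible for $y$. Hence $V_T=0$ for $T\ge c_0/\delta$. ∎

**Remark III.5.** For $r=1$, (6) gives the classical value $p_0e^{-k_0T}$ of [7]. For arbitrary $r$ and gains, put $\bar m=\max_{0\le t\le T}(e^{Jt}\hat c)_0$. If $\bar m<c_0$, the first component of (5) gives the explicit bound

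$$
\mathbb P[\tau>T]\ge\frac{(e^{JT}y)_0-\bar m}{c_0-\bar m}.
$$

For zero gains and $r\ge2$, suppose that $p_0+p_j>1$ for all $j\ge1$. Then (13) gives $Q\to\infty$, so no closed loop exists. Consequently, in every closed loop with $y>0$, the product in (1) is at most $p_0(1-p_0)\le1/4$. In contrast, for fixed $c$ and $T$, the value in Corollary III.4(ii) tends to one as $(p_0,p_1,\dots,p_{r-1})\to(1,0,\dots,0)$.

### D. A Non-Vanishing Estimate on the Infinite Horizon

By Corollary III.4(iii), strictly feasible data $(y,c)$ cannot certify any positive probability of permanent safety for an SCBF with $r\ge2$. We now keep the same input constraint and use information on the noise. Assume that, on $\mathcal C$,

$$
b_{r-1}\le\bar c,\qquad |\sigma^T\nabla b_j|\le\gamma_j\quad(0\le j\le r-2), \tag{14}
$$

where $\bar c,\gamma_j>0$. No bound is placed on $b_0,\dots,b_{r-2}$ or on the noise in $b_{r-1}$. Define

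$$
\ell(s)=\frac{\bar c\,\gamma_{r-2}^2}{\gamma_{r-2}^2+\bar c\,s},\qquad s\ge0 .
$$

This function is positive, decreasing and convex, and it satisfies

$$
\ell(0)=\bar c,\qquad \ell\ell'+\tfrac12\gamma_{r-2}^2\ell''=0. \tag{15}
$$

Identity (15) is the classical fact that the reciprocal of a three-dimensional Bessel process is a local martingale. A drift of the same form occurs in the reciprocal barrier condition of [13, Corollary 11]. Here it serves as a moving threshold for $b_{r-1}$. For the lower levels we use exponential barriers, as [9] does for relative degree one.

**Theorem III.6.** Consider a closed loop with $r\ge2$, zero gains and $b(\xi)=y$, and assume (14). Let $a_0=0$, and let $0<a_j<y_j$ for $1\le j\le r-2$. Then $\mathbb P[\tau=\infty]\ge F(y)$, where

$$
F(y)=\frac{y_{r-1}-\ell(y_{r-2}-a_{r-2})}{\bar c}-\sum_{j=0}^{r-3}\exp\Big(-\frac{2a_{j+1}(y_j-a_j)}{\gamma_j^2}\Big).
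$$

In particular, for $r=2$,

$$
\mathbb P[\tau=\infty]\ \ge\ \frac{b_1(\xi)}{\bar c}-\frac{\gamma_0^2}{\gamma_0^2+\bar c\,h(\xi)}. \tag{16}
$$

*Proof.* We may assume $F(y)>0$. Write $Y^j_t=b_j(X_t)$. Let $\tau'$ be the first time at which $F(Y_t)\le0$ or $Y_t^j\le a_j$ for some $j\le r-2$. Then $\tau'\le\tau$, so (14) holds up to $\tau'$ and $F(Y_{t\wedge\tau'})\le1$.

If $\tau'<\infty$, then $F(Y_{\tau'})\le0$. Indeed, if $Y^{r-2}$ reaches $a_{r-2}$, the first term of $F$ is nonpositive. If a lower component $Y^j$ reaches $a_j$, the corresponding exponential equals one.

Before $\tau'$, positivity of $F$ gives $Y^{r-1}>\ell(Y^{r-2}-a_{r-2})$. By (15), the drift of $\ell(Y^{r-2}-a_{r-2})$ is therefore

$$
\ell'\,Y^{r-1}+\tfrac12|\sigma^T\nabla b_{r-2}|^2\ell''\le\ell'\ell+\tfrac12\gamma_{r-2}^2\ell''=0 .
$$

The drift of the $j$th exponential is its value multiplied by

$$
\frac{2a_{j+1}}{\gamma_j^2}\Big(-Y^{j+1}+a_{j+1}\frac{|\sigma^T\nabla b_j|^2}{\gamma_j^2}\Big)\le0 .
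$$

The drift of $Y^{r-1}$ is nonnegative. Thus $F(Y_{t\wedge\tau'})$ is a submartingale, and $F(y)\le\mathbb P[\tau'>t]$. Let $t\to\infty$. ∎

**Remark III.7.** The estimate is meant for unbounded safe sets, such as the exterior of an obstacle. Suppose that $F(y)>0$ and that $b_{r-2}$ is bounded above on $\mathcal C$. On $\{\tau'=\infty\}$, the process $Y^{r-2}$ would then have bounded noise and a drift bounded below by a positive constant. It would tend to infinity, which is a contradiction.

To measure the loss in Theorem III.6, let $V_\infty^\gamma$ be the infimum of $\mathbb P[\tau=\infty]$ over all closed loops with zero gains that satisfy $b(\xi)=y$ and (14).

**Theorem III.8.** Let $y_0>0$ and $p=y_{r-1}/\bar c<1$.

(i) If $r=2$ and $x=\bar c\,y_0/\gamma_0^2$, then

$$
F(y)^+\le V_\infty^\gamma\le\Big(1+\frac1x\Big)(1-e^{-2x})\,F(y)^+\le2F(y)^+ .
$$

In particular, $V_\infty^\gamma>0$ if and only if $y_1>\ell(y_0)$.

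(ii) Let $r\ge2$, $y>0$ and $\gamma_j=\gamma$ for all $j$. As $\gamma\to0$ with $y$ and $\bar c$ fixed,

$$
(1-p)\,\Phi\Big(-\frac{r\sqrt{2r-3}}{r-1}\Big)-o(1)\ \le\ \frac{\bar c\,y_{r-2}}{\gamma^2}\,\big(p-V_\infty^\gamma\big)\ \le\ 1+o(1).
$$

*Proof.* (i) The first inequality is (16). The last follows from $e^{-2x}\ge(1-x)/(1+x)$.

For the middle inequality, extend $\ell$ to a bounded smooth function on $\mathbb R$ with bounded derivatives. Fix $\varepsilon$ with $(\ell(y_0)-y_1)^+<\varepsilon<\bar c-y_1$. Put $Z=(1+e^{-x_2})^{-1}$ and $h=x_1$, and consider

$$
\begin{aligned}
dx_1&=\big((1-Z)\ell(x_1)+Z\bar c-\varepsilon\big)dt+\gamma_0\,dW^1,\\
dx_2&=u\,dt+\Lambda\,dW^2,
\end{aligned}
$$

with independent Brownian motions. Start from

$$
x_1(0)=y_0,\qquad Z_0=\frac{y_1-\ell(y_0)+\varepsilon}{\bar c-\ell(y_0)}\in(0,1).
$$

The function $b_1$ is the drift of $x_1$. Hence $b(\xi)=y$, and $b_1\le\bar c-\varepsilon$ on $\mathcal C$.

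Use the bounded feedback $u=-\ell'(x_1)-\frac12\Lambda^2(1-2Z)$, and let $\mathcal U$ be a compact interval containing its range. Then

$$
dZ=Z(1-Z)\big(-\ell'(x_1)\,dt+\Lambda\,dW^2\big).
$$

By (15), on $\mathcal C$ we have

$$
\mathcal Ab_1=(1-Z)\,\ell'\,\big(b_1-\ell-Z(\bar c-\ell)\big)=-\varepsilon(1-Z)\ell'\ge0 .
$$

So this is a closed loop satisfying (14).

Let $L=\sup_{s\ge0}|\ell'(s)|$, $H(s)=1-e^{-2\bar cs/\gamma_0^2}$ and $P=\sqrt{Z(1-Z)}$. On $\mathcal C$, Itô's formula gives

$$
\mathcal AH(x_1)\le-\varepsilon H'(x_1),\qquad \mathcal AP\le-\frac{\Lambda^2-4L}{8}P,\qquad \mathcal A\big(ZH(x_1)\big)\le LP .
$$

For $\Lambda^2>4L$, the first two inequalities imply

$$
\mathbb E\int_0^\tau H'(x_1)\,dt\le\frac1\varepsilon,\qquad \mathbb E\int_0^\tau P\,dt\le\frac4{\Lambda^2-4L}. \tag{17}
$$

When stopped at $\tau$, $H(x_1)$ is a bounded supermartingale and $Z$ is a bounded submartingale, so both converge. On $\{\tau=\infty\}$, (17) forces $x_1\to\infty$ and $\lim Z\in\{0,1\}$. The limit $0$ would give $b_1\to-\varepsilon$ and hence $x_1(t)/t\to-\varepsilon$, which is impossible. Thus $ZH(x_1)\to1$ on $\{\tau=\infty\}$. The third generator inequality and (17) now yield

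$$
\mathbb P[\tau=\infty]\le Z_0H(y_0)+\frac{4L}{\Lambda^2-4L}.
$$

Let $\Lambda\to\infty$ and then $\varepsilon\downarrow(\ell(y_0)-y_1)^+$. Since $\bar c/(\bar c-\ell(y_0))=1+1/x$, the claim follows.

(ii) For the upper bound, take $a_j=\sqrt\gamma$ for $1\le j\le r-2$ in Theorem III.6. The exponential terms are then $o(\gamma^2)$.

For the lower bound, put $a=\gamma^2/y_{r-2}$ and $t_1=y_{r-2}^2/\gamma^2$, with $\gamma$ so small that $a<y_{r-1}$. Take $h=z_0$ in the following system, which includes a clock $s$ and starts at $(s,z)=(0,y)$:

$$
\begin{aligned}
ds&=dt,\qquad dz_j=z_{j+1}\,dt\quad(j\le r-3),\\
dz_{r-2}&=z_{r-1}\,dt+\gamma\,dW^1,\qquad dz_{r-1}=u\,dt+\Sigma(s,z_{r-1})\,dW^2 .
\end{aligned}
$$

Here, for $\Lambda,\varepsilon>0$,

$$
\Sigma(s,v)=(\bar c-v)^+\Big[\Lambda(t_1-s)^+(v-a)^++\min\{1,(s-t_1)^+\}(v+\varepsilon)^+\Big].
$$

With $\mathcal U=[-1,0]$, $\mathcal X=\{s\ge0,\ z_{r-1}\le\bar c\}$ and $u=0$, this is a closed loop satisfying (14).

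The martingale $N_t=z_{r-1}(t)$ is independent of $W^1$. It stays in $[a,\bar c]$ until $t_1$ and in $[-\varepsilon,\bar c]$ afterwards. Its total quadratic variation is finite, so its limit is $-\varepsilon$ or $\bar c$. In the first case $z_0\to-\infty$. Writing $\mathcal E=\{z_0(t_1)<0\}$, we obtain

$$
\mathbb P[\tau=\infty]\le\mathbb P[\mathcal E^c,\ N_\infty=\bar c]=\frac{\mathbb E[N_{t_1}+\varepsilon;\ \mathcal E^c]}{\bar c+\varepsilon}\le\frac{y_{r-1}+\varepsilon-a\,\mathbb P[\mathcal E]}{\bar c+\varepsilon}.
$$

The probability of $\mathcal E$ does not depend on $\varepsilon$. Hence

$$
p-V_\infty^\gamma\ge\frac a{\bar c}\,\mathbb P[\mathcal E]. \tag{18}
$$

Next let $\Lambda\to\infty$. On $[0,t_1]$, the function $\Delta(t)=\mathbb E[(N_t-a)(\bar c-N_t)]$ is nonnegative and nonincreasing. The Itô isometry and Jensen's inequality give

$$
\Lambda^2\int_0^{t_1}(t_1-s)^2\Delta(s)^2\,ds\le\bar c^{\,2}.
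$$

So $\Delta(t)\to0$ for every $t\in(0,t_1]$, and also $\mathbb E(N_{t_1}-N_t)^2=\Delta(t)-\Delta(t_1)\to0$. Therefore $N$ converges in law in $L^1[0,t_1]$ to a constant path with value $a$ or $\bar c$. The value $a$ has probability $(\bar c-y_{r-1})/(\bar c-a)\ge1-p$. It follows that $\liminf_\Lambda\mathbb P[\mathcal E]\ge(1-p)\,\mathbb P[\Xi<0]$, where

$$
\Xi=\sum_{j=0}^{r-2}\frac{y_jt_1^j}{j!}+\frac{a\,t_1^{r-1}}{(r-1)!}+\gamma\int_0^{t_1}\frac{(t_1-s)^{r-2}}{(r-2)!}\,dW^1_s .
$$

After division by $y_{r-2}t_1^{r-2}/(r-2)!$, this Gaussian variable has variance $1/(2r-3)$, and its mean tends to $r/(r-1)$ as $\gamma\to0$. Substituting into (18) completes the proof. ∎

**Remark III.9.** Optimality in Theorems III.3 and III.8 refers to all closed loops with the stated data. The systems constructed in the proofs have unbounded safe sets and may have strong noise in some components. Further knowledge of a particular system can give a better guarantee. We do not claim equality in Theorem III.3 for data on the boundary of the feasible set.

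## IV. EXAMPLES

All numbers in this section are evaluations of the formulas proved above.

### A. Example 1

Take zero gains, $c=\mathbf 1$, $y_0=0.9$ and $y_j=0.09$ for $j\ge1$. Corollary III.4(ii) applies. For $r=2$ it gives $V_T=(0.91-0.01e^T)^+$. For $r=3$ it gives $V_T=(0.91-0.01\phi(T))^+$, where $\phi''=\phi'+\phi$ and $\phi(0)=\phi'(0)=1$.

| | Product in (1) | $V_1$ | $V_2$ | $V_3$ | $V_4$ | $V_5$ |
|---|---|---|---|---|---|---|
| $r=2$ | 0.081 | 0.883 | 0.836 | 0.709 | 0.364 | 0 |
| $r=3$ | 0.007 | 0.872 | 0.725 | 0 | 0 | 0 |

On short horizons the exact guarantee is much larger than the product. On long horizons the product cannot be guaranteed.

### B. Example 2

Consider a vehicle at distance $h=x_1$ from an obstacle, with a saturating speed:

$$
dx_1=\tanh(x_2)\,dt+\gamma\,dW^1,\qquad dx_2=u\,dt+\nu\,dW^2,\qquad |u|\le\nu^2 .
$$

Here $b_1=\tanh x_2\le1$ and $\mathcal A^2h=\operatorname{sech}^2(x_2)\,(u-\nu^2\tanh x_2)$. The SCBF constraint can thus be met at every state with a bounded input. Since $h$ is unbounded, (1) gives zero.

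Let $\gamma=0.2$, $x_1(0)=1$ and $\tanh x_2(0)=0.95$. By (16), every input that meets the constraint keeps the vehicle safe forever with probability at least $0.911$, whatever the value of $\nu$. By Theorem III.8(i), no estimate based on the same $y$, $\bar c$ and $\gamma$ can exceed $0.948$.

## V. CONCLUSION

We determined what a linear high-order barrier inequality guarantees on a finite horizon, given strictly feasible initial values and upper bounds for the barrier functions. For SCBFs with $r\ge2$, this guarantee vanishes after a finite time. On unbounded safe sets, bounds on the noise can restore a positive infinite-horizon guarantee. Under the conditions of Theorem III.8, that guarantee has the optimal small-noise order for every $r\ge2$ and is within a factor two of the worst case for $r=2$.

The exact infinite-horizon value under (14) remains open, as does its positivity threshold for $r\ge3$. It would also be useful to choose the gains by optimizing (6) subject to input limits.
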